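# Local stationarity through optimal transportation: common innovations, their obstructions, and discontinuous autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two definitions of local stationarity are in common use. One requires that the series can be coupled, around each rescaled time, with a stationary process. The other also requires that these stationary processes come from a single i.i.d. sequence, through a filter that is Lipschitz in time. We compare the two definitions in $L_q$, $1<q<\infty$.

A curve of stationary laws arises under the first definition if and only if it is Lipschitz for a transportation distance. If each law on such a curve is a Bernoulli shift, the curve has a common two-sided filter that is Hölder of order $1/q$. This exponent is optimal, and a continuous causal filter may fail to exist, even for bounded 1-dependent series.

We then add an arbitrary bounded measurable function of the lags to a contractive autoregression. If the model is Lipschitz in time and the noise is regular and light-tailed, we construct a causal Lipschitz filter with geometrically decaying dependence. The model's own errors need not provide such a filter.

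## 1 Introduction

Felix et al. (2023) use local stationarity to handle quantiles that change over time, and optimal transportation to handle quantiles in several dimensions. In their work the two tools do not meet. Yet their definition of local stationarity asks for a coupling with small quadratic cost, which is a transportation problem. We use this observation to study two questions on which inference for nonstationary series depends: what does the definition imply (section 2), and which nonlinear autoregressions satisfy it (section 3)? All proofs are in the Appendix.

### 1.1 Two definitions of local stationarity

Dahlhaus (1997) formulated local stationarity through time-varying spectral representations. For nonlinear processes, Vogt (2012) requires that $X_{t,n}$ be close to a stationary process $X_t(u)$ when $t/n$ is close to $u$. The $L_2$ form of this requirement underlies the quantile regression theory of Xu et al. (2022) and Felix et al. (2023).

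Zhou and Wu (2009) start instead from $X_t(u)=G(u;\varepsilon_t,\varepsilon_{t-1},\dots)$, where the $\varepsilon_t$ are i.i.d. and $G$ is Lipschitz in $u$. This gives access to the dependence measures of Wu (2005). Such filters are central to the general theory of Dahlhaus et al. (2019), and they remain a standard assumption; see e.g. Heinrichs (2026). Weaker notions, based on finite-dimensional laws, are due to Birr et al. (2017) and Truquet (2019).

Whether one stationary process is a function of i.i.d. innovations is a classical question; see Wiener (1958) and Ornstein (1974). Local stationarity raises a further one. If each $X(u)$ has such a representation, can the representations be chosen to vary regularly with $u$? We know of no earlier answer. We show that a two-sided filter of Hölder order $1/q$ always exists, that no better modulus is possible in general, and that causality can exclude even continuity.

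We use the process distance of Ornstein (1974) and Gray et al. (1975). Our preliminary characterization, Theorem 1, adapts Lisini's (2007) lifting of Wasserstein curves. The block construction behind Theorem 2 is in the tradition of the Sinai–Ornstein factor theorem. It is known that Bernoulli processes can be coupled in a non-Bernoulli way (Smorodinsky and Thouvenot, 1979). Theorem 3 shows that smoothness in time can force such a coupling.

### 1.2 Autoregressions that do not contract

The usual proof of local stationarity drives the time-varying recursion and the frozen one with the same errors, and shows that discrepancies shrink. This explains the condition $\sup_u\sum_j|\phi_j(u)|<1$ in Felix et al. (2023), the derivative bounds in Vogt (2012), and the contraction condition in Dahlhaus et al. (2019). Such conditions exclude discontinuous threshold models, and also autoregression functions given by trees or forests. Truquet (2019, 2020) can work with ergodicity conditions instead, but the conclusions then concern finite-dimensional laws.

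We show that, for regular noise, contraction is needed only up to a bounded measurable error. The proof transports whole stretches of the trajectory. It draws on canonical paths (Jerrum and Sinclair, 1989), on splitting (Nummelin, 1978), and on the superposition principle for the continuity equation (Ambrosio et al., 2008). For a single ergodic chain, causal representations are familiar from perfect simulation (Foss and Tweedie, 1998; Kendall, 2004). What is new here is their Lipschitz dependence on time in $L_q$, $q>1$.

## 2 Local stationarity and optimal transportation

### 2.1 A motivating example

Let $\xi_t$ be independent fair signs, and set
$$
X_t(u)=\xi_t\xi_{t-1}+(\tfrac12-u)_+\,\xi_t+(u-\tfrac12)_+\,(-1)^t\xi_t,\qquad X_{t,n}=X_t(t/n). \tag{1}
$$
For $u\le1/2$, this is a fixed function of $(\xi_{t-1},\xi_t)$. For $u\ge1/2$, it is a fixed function of $(\xi'_{t-1},\xi'_t)$, where the $\xi_t'=(-1)^t\xi_t$ are again independent fair signs and $\xi_t\xi_{t-1}=-\xi'_t\xi'_{t-1}$. Hence each $X(u)$ is stationary. The array is bounded and 1-dependent, and $|X_{t,n}-X_t(u)|\le|t/n-u|$.

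The two halves of the time span use different innovations, and the product $\xi_t\xi_t'$ alternates in sign. No stationary function of an i.i.d. sequence can do this. We shall see that the alternation is forced by the laws of the processes $X(u)$, so that no other Lipschitz construction avoids it.

### 2.2 Tangent curves

*Key notions.* Fix $q\in(1,\infty)$ and write $\|Z\|_q=(\mathrm E|Z|^q)^{1/q}$. A *curve* is a family $(\mu_u)_{u\in[0,1]}$ of laws of real, strictly stationary processes indexed by $\mathbb Z$, with finite $q$th moments.

**Definition 1.** An array $\{X_{t,n},1\le t\le n\}$ is *locally stationary*, with tangent curve $(\mu_u)$ and constant $L>0$, if for every $n$ and $u$ its $n$th row can be coupled with a process $X(u)\sim\mu_u$ so that
$$
\|X_{t,n}-X_t(u)\|_q\le L\,(|t/n-u|+1/n),\qquad t=1,\dots,n. \tag{2}
$$

For $q=2$, this is the approximation required by Felix et al. (2023). For two stationary laws, put
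$$
\bar d_q(\mu,\mu')=\inf\|X_0-X'_0\|_q,
$$
where the infimum runs over jointly stationary pairs with $X\sim\mu$ and $X'\sim\mu'$.

**Theorem 1.** *For a curve $(\mu_u)$ and $L>0$, the following are equivalent.*

*(a) It is the tangent curve of a locally stationary array with constant $L$.*

*(b) $\bar d_q(\mu_u,\mu_v)\le L|u-v|$ for all $u,v$.*

*(c) There is a stationary sequence of absolutely continuous random functions $X_t(\cdot)$ such that $X(u)\sim\mu_u$ for every $u$, and $\|\partial_uX_0(u)\|_q\le L$ for almost every $u$.*

For example, take centered Gaussian laws with spectral densities $f_u$. Then $\bar d_2(\mu_u,\mu_v)$ is the $L_2$ distance between $\sqrt{f_u}$ and $\sqrt{f_v}$ (Gray et al., 1975), so (b) is explicit. Part (c) shows that every tangent curve admits a derivative process, in an almost-everywhere version of the notion used by Dahlhaus et al. (2019).

### 2.3 Common innovations

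A stationary law is a *Bernoulli shift* if it is the law of $\{g((\varepsilon_{t+j})_{j\in\mathbb Z})\}_{t}$ for some measurable $g$ and i.i.d. $\varepsilon_t$. The innovations may take values in any standard Borel space, since such variables are functions of uniform ones.

**Definition 2.** A *filter* for $(\mu_u)$ is a family $G_t(u)=G(u;(\varepsilon_{t+j})_{j\in\mathbb Z})$, built on one i.i.d. sequence, such that $\{G_t(u)\}_t\sim\mu_u$ for every $u$. It is *causal* if $G_t(u)$ is measurable for $\mathcal F_t=\sigma(\varepsilon_s,s\le t)$.

A filter can exist only if every $\mu_u$ is a Bernoulli shift. For tangent curves, this necessary condition already yields a Hölder filter.

**Theorem 2.** *Let $(\mu_u)$ be the tangent curve of a locally stationary array, and suppose that every $\mu_u$ is a Bernoulli shift. Then it has a filter, in general not causal, such that for some $C<\infty$*
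$$
\|G_0(u)-G_0(v)\|_q\le C|u-v|^{1/q},\qquad u,v\in[0,1].
$$

Neither the modulus nor the two-sidedness can be improved. Call a law a *two-block factor* if it is the law of $\{g(\varepsilon_{t-1},\varepsilon_t)\}_t$.

**Theorem 3.** *There are two bounded, 1-dependent arrays that are locally stationary for every $q$, whose tangent laws are all two-block factors, and which have the following properties.*

*(i) For the first array, no filter of the tangent curve satisfies*
$$
\sup_{|u-v|\le\delta}\|G_0(u)-G_0(v)\|_q=o(\delta^{1/q})\quad\text{as }\delta\to0.
$$

*(ii) For the second array, no causal filter of the tangent curve is continuous in probability.*

**Remark.** First, for $q=2$, the best exponent that Definition 1 guarantees for a filter is exactly $1/2$. The array in (i) is (1).

Second, no mixing assumption closes the gap between the two definitions, because the arrays in Theorem 3 are 1-dependent.

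Third, allowing finitely many breaks in the filter does not close it either. One can concatenate infinitely many copies of either curve, joined through the zero process, with durations and amplitudes proportional to $2^{-j}$. The result still satisfies Theorem 1(b), and it has infinitely many points of obstruction.

## 3 Nonlinear autoregressions

### 3.1 A motivating example

Write $\{z\}$ for the fractional part of $z$, let $e_t$ be i.i.d. standard Gaussian, and consider
$$
X_{t,n}=t/n+\{X_{t-1,n}\}+e_t. \tag{3}
$$
Suppose that the frozen recursion $X_t(u)=u+\{X_{t-1}(u)\}+e_t$ uses the same errors. Then $D_t=X_{t,n}-X_t(u)$ satisfies $D_t\equiv D_{t-1}+t/n-u$ modulo 1. For $u=s/n$ and $j=\lfloor\sqrt n\rfloor$, we obtain
$$
D_{s+j}-D_s\equiv \frac{j(j+1)}{2n}\pmod 1.
$$
Hence $|D_s|+|D_{s+j}|\ge1/2-o(1)$, whereas (2) requires the order $n^{-1/2}$. The usual coupling fails. The next theorem shows that (3) is nevertheless locally stationary, and that it has a causal Lipschitz filter.

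### 3.2 A causal Lipschitz filter

*The model.* Put $Z_{t,n}=(X_{t,n},\dots,X_{t-p+1,n})$, and let $|\cdot|$ be the maximum norm on $\mathbb R^p$. We consider
$$
X_{t,n}=m(t/n,Z_{t-1,n})+\sigma(t/n)\,Y_{t,n}, \tag{4}
$$
where $Y_{t,n}$ has conditional density $h(\cdot\mid t/n,Z_{t-1,n})$ given the past. The lags may therefore act differently on different conditional quantiles.

**Assumption 1.** The function $\sigma$ is positive and Lipschitz on $[0,1]$. For some $a\in(0,1)$ and $C<\infty$,
$$
|m(u,z)-m(u,z')|\le a|z-z'|,\qquad |m(u,z)-m(v,z)|\le C(1+|z|)|u-v|.
$$

**Assumption 2.** There are a positive log-concave density $f$ on $\mathbb R$ and a Lipschitz function $\psi\ge1$ such that $|(\log f)'|\le\psi$ and $\int e^{r\psi}f<\infty$ for all $r$. The function $h$ is measurable. For every $z$, $\log h(y\mid u,z)$ is locally Lipschitz in $(u,y)$, with
$$
\Big|\log\frac{h(y\mid u,z)}{f(y)}\Big|\le\psi(y),\qquad |\partial_u\log h|+|\partial_y\log h|\le e^{\psi(y)}.
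$$

No continuity of $h$ in $z$ is required. The main example is
$$
X_{t,n}=m(t/n,Z_{t-1,n})+b(t/n,Z_{t-1,n})+\sigma(t/n)e_t, \tag{5}
$$
where $b$ is bounded, measurable, and Lipschitz in $u$ uniformly in $z$. For Gaussian errors, take $\psi(y)=C(1+|y|)$. For logistic or Laplace errors, take $\psi$ constant.

Let $\mu_u$ be the stationary law of (4) with $t/n$ frozen at $u$. Its existence and uniqueness are established in the proof. We draw the initial vector $Z_{0,n}$ from $\mu_0$.

**Theorem 4.** *Under Assumptions 1 and 2, for every $q\in(1,\infty)$ there are a causal filter $G$ for $(\mu_u)$ and constants $C<\infty$, $\rho<1$ with the following properties.*

*(i) The function $G_0(\cdot)$ is almost surely absolutely continuous, and*
$$\|G_0(u)-G_0(v)\|_q\le C|u-v|.$$

*(ii) If $G_0^{*j}$ is obtained from $G_0$ by replacing $\varepsilon_{-j}$ with an independent copy, then*
$$\sup_u\|G_0(u)-G_0^{*j}(u)\|_q\le C\rho^j,\qquad j\ge 0.$$

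*(iii) Each row of the array (4) can be coupled with the innovations so that*
$$\max_{1\le t\le n}\|X_{t,n}-G_t(t/n)\|_q\le C/n.$$

*In particular, the array is locally stationary in the sense of Definition 1.*

**Remark.** First, model (5) covers the linear autoregression function of Felix et al. (2023) plus any finite forest with fixed cells and leaf values that are Lipschitz in time. It also covers first-order threshold models with finitely many fixed thresholds, Lipschitz coefficients, and slopes bounded by $a$ in absolute value. Our condition on the noise is stronger than theirs.

Second, by (iii), replacing $X_{t,n}$ with $G_t(t/n)$ in $n^{-1/2}\sum_t\varphi(X_{t,n})$ changes the sum by $O(n^{-1/2})$ in $L_q$, for Lipschitz $\varphi$. Limit theorems for such sums that rest on (i) and (ii) therefore apply to (4).

Third, the $\varepsilon_t$ are not the regression errors, and example (3) shows why they must differ. Results that require shared errors, or a conditional density of $G_t(u)$ given $\mathcal F_{t-1}$, do not transfer automatically.

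## 4 Conclusion

Tangent curves of locally stationary arrays are exactly the Lipschitz curves for $\bar d_q$. When their laws are Bernoulli shifts, common innovations exist, but in general only with a two-sided filter of Hölder order $1/q$. For the autoregressions of section 3, transportation yields a filter that is both causal and Lipschitz. We do not have a necessary and sufficient condition for such a filter to exist. It also remains open whether Theorem 4 extends to heavy-tailed errors or to autoregression functions with unbounded jumps.

## References

Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Birr, S., Volgushev, S., Kley, T., Dette, H., and Hallin, M. (2017). Quantile spectral analysis for locally stationary time series. *J. R. Stat. Soc. B*, 79:1619–1643.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Ann. Statist.*, 25:1–37.

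Dahlhaus, R., Richter, S., and Wu, W. B. (2019). Towards a general theory for nonlinear locally stationary processes. *Bernoulli*, 25:1013–1044.

Felix, M., La Vecchia, D., Liu, H., and Ma, Y. (2023). Some novel aspects of quantile regression: local stationarity, random forests and optimal transportation. arXiv:2303.11054.

Foss, S. G. and Tweedie, R. L. (1998). Perfect simulation and backward coupling. *Stochastic Models*, 14:187–203.

Gray, R. M., Neuhoff, D. L., and Shields, P. C. (1975). A generalization of Ornstein's $\bar d$ distance with applications to information theory. *Ann. Probab.*, 3:315–328.

Heinrichs, F. (2026). Testing for stable intervals in non-stationary time series. arXiv:2608.24194.

Jerrum, M. and Sinclair, A. (1989). Approximating the permanent. *SIAM J. Comput.*, 18:1149–1178.

Kendall, W. S. (2004). Geometric ergodicity and perfect simulation. *Electron. Commun. Probab.*, 9:140–151.

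Lindvall, T. (1992). *Lectures on the Coupling Method*. Wiley.

Lisini, S. (2007). Characterization of absolutely continuous curves in Wasserstein spaces. *Calc. Var. Partial Differential Equations*, 28:85–120.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 43:309–318.

Ornstein, D. S. (1974). *Ergodic Theory, Randomness, and Dynamical Systems*. Yale University Press.

Smorodinsky, M. and Thouvenot, J.-P. (1979). Bernoulli factors that span a transformation. *Israel J. Math.*, 32:39–43.

Truquet, L. (2019). Local stationarity and time-inhomogeneous Markov chains. *Ann. Statist.*, 47:2023–2050.

Truquet, L. (2020). A perturbation analysis of Markov chains models with time-varying parameters. *Bernoulli*, 26:2876–2906.

Vogt, M. (2012). Nonparametric regression for locally stationary time series. *Ann. Statist.*, 40:2601–2633.

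Wiener, N. (1958). *Nonlinear Problems in Random Theory*. MIT Press.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA*, 102:14150–14154.

Xu, Z., Kim, S., and Zhao, Z. (2022). Locally stationary quantile regression for inflation and interest rates. *J. Bus. Econom. Statist.*, 40:838–851.

Zhou, Z. and Wu, W. B. (2009). Local linear quantile estimation for nonstationary time series. *Ann. Statist.*, 37:2696–2729.

## 5 Appendix

We use two standard facts about stationary couplings. The infimum defining $\bar d_q$ is attained, by weak compactness and lower semicontinuity. Also, two stationary couplings with a common marginal can be glued into a stationary law, by making them conditionally independent given that marginal.

### 5.1 Proof of Theorem 1

*(a) implies (b).* Let $u<v$, and glue the couplings (2) for $u$ and $v$ along the $n$th row. For $nu<t\le nv$,
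$$
\|X_t(u)-X_t(v)\|_q\le L(v-u+2/n).
$$
Shift the joint law of $(X(u),X(v))$ by $t$, and average over these $t$. The averages have marginals $\mu_u$ and $\mu_v$, so they are tight. Every limit point as $n\to\infty$ is stationary and has cost at most $L(v-u)$.

*(b) implies (c).* Glue optimal couplings of $\mu_{j/N}$ and $\mu_{(j+1)/N}$ for $0\le j<N$, and interpolate linearly in $u$. This gives stationary sequences of random functions with
$$
\|X^N_0(u)-X_0^N(v)\|_q\le L|u-v|.
$$
Since $q>1$, Kolmogorov's criterion gives tightness in $C[0,1]^{\mathbb Z}$. A limit point is stationary, has the marginals $\mu_u$, and satisfies the same bound. A Lipschitz curve in the reflexive space $L_q$ is the Bochner integral of its derivative, which has norm at most $L$. Fubini's theorem and the continuity of the paths now give (c).

*(c) implies (a).* Take $X_{t,n}=X_t(t/n)$. ∎

### 5.2 Proof of Theorem 2

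Let each innovation consist of countably many independent uniform variables. We thus have countably many independent i.i.d. *streams*. A *code* is a function in $L_q$ of finitely many streams. By its law we mean the law of the stationary process formed by its shifts.

**Lemma 1.** *Let $g_0,g_1$ be codes with laws $\nu_0,\nu_1$. Let $\mu$ be a Bernoulli shift with finite $q$th moment, and put $D=\max_i\bar d_q(\nu_i,\mu)$. For every $\delta>0$ there is a code $g$ with law exactly $\mu$ such that*
$$
\|g-g_i\|_q\le2^{-1/q}\|g_0-g_1\|_q+D+\delta,\qquad i=0,1.
$$

*Proof.* Let $\varepsilon$ collect the streams used by $g_0$ and $g_1$. Represent $\mu$ by a function $\gamma$ of an i.i.d. uniform sequence $\eta$. By gluing, there are stationary couplings $\pi_0,\pi_1$ of $(\varepsilon,\eta)$ such that $\|g_i(\varepsilon)-\gamma(\eta)\|_q\le D$ under $\pi_i$. Approximate $g_0,g_1,\gamma$ within $\delta/5$ in $L_q$ by functions $\tilde g_0,\tilde g_1,\tilde\gamma$ of the coordinates in a window $[-w,w]$.

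Using new streams, mark each integer independently with probability $\kappa$, start a block at each mark, and give each block an independent fair colour in $\{0,1\}$. On a block $B$ of colour $i$, use a further stream to draw $\hat\eta_B$ from the conditional law of $\eta_B$ given $\varepsilon_B$ under $\pi_i$. This rule commutes with the shift, because $\pi_i$ is stationary.

Given the marks and colours, the pairs $(\varepsilon_B,\hat\eta_B)$ are independent across blocks, and each has the law of the corresponding $\pi_i$ restricted to $B$. So $\hat\eta$ is i.i.d. uniform, and $g=\gamma(\hat\eta)$ is a code with law $\mu$.

Let $c$ be the colour at time 0, and condition again on the marks and colours. If $[-w,w]$ lies in one block, then $\tilde\gamma(\hat\eta)-\tilde g_c(\varepsilon)$ has norm at most $D+2\delta/5$. Otherwise its norm is at most $\|\tilde\gamma\|_q+\max_i\|\tilde g_i\|_q$. The second case has probability at most $2w\kappa$. For small $\kappa$, it follows that $\|g-g_c\|_q\le D+\delta$.

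Finally, $c$ is fair and independent of $\varepsilon$, so $\|g_c-g_i\|_q=2^{-1/q}\|g_0-g_1\|_q$. ∎

To prove the theorem, choose codes for $\mu_0$ and $\mu_1$. Given codes at the multiples of $2^{-j}$, insert codes at the midpoints by Lemma 1, with $\delta=L2^{-j-1}$. Let $D_j$ be the largest distance between neighbouring codes at level $j$. Theorem 1(b) gives
$$
D_{j+1}\le2^{-1/q}D_j+L2^{-j}.
$$
Since $q>1$, the sequence $2^{j/q}D_j$ is bounded. Dyadic chaining gives the Hölder bound at all dyadic points, and the family extends to $[0,1]$ by continuity in $L_q$. The extension has law $\mu_u$ at every $u$, because $u\mapsto\mu_u$ is weakly continuous. ∎

### 5.3 Proof of Theorem 3

**Part (i).** Take the array (1), and suppose that a filter has modulus $o(\delta^{1/q})$. Put $\zeta_t(u)=\operatorname{sign}G_t(u)$. Values of opposite sign are at distance at least 1, so
$$
\mathrm P\{\zeta_t(u)\ne\zeta_t(v)\}=o(|u-v|)
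$$
uniformly in $u,v$. Summing over finer and finer partitions shows that $\zeta_t(u)=\zeta_t(v)$ almost surely for all $u,v$. Call this variable $\zeta_t$.

For $u\ne1/2$, the variable $(G_t(u)-\zeta_t)/|u-1/2|$ is also a sign. The same argument applies to it on compact subintervals of $[0,1/2)$ and of $(1/2,1]$. So it equals some $\xi_t$ on the first interval and some $\xi'_t$ on the second.

The laws $\mu_0$ and $\mu_1$ force $\zeta_t=\xi_t\xi_{t-1}=-\xi'_t\xi'_{t-1}$. Thus $\omega_t=\xi_t\xi_t'$ satisfies $\omega_t=-\omega_{t-1}$, and $\operatorname{cov}(\omega_0,\omega_{2j})=1$ for all $j$. But $\omega$ is a bounded stationary function of i.i.d. innovations, so its covariances tend to zero. This is a contradiction.

**Part (ii).** Let $A_t^i$, for $t\in\mathbb Z$ and $i\ge1$, be independent fair bits. With sums taken modulo 2, put
$$
B_t^i=\sum_{k=1}^iA^k_{t+1+i-k},\qquad \bar B_t^i=\sum_{k=2}^iA^k_{t+1+i-k},\qquad\text{so that}\quad B_t^i+\bar B_t^i=A^1_{t+i}. \tag{6}
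$$
Row $i$ of $B$ is a shift of row $i$ of $A$, plus a function of the earlier rows. Hence $B$ consists of independent fair bits. Moreover, $A_t^i=B_{t-1}^i+B_t^{i-1}$, where $B^0=0$. So $(A_t,B_t)$ is a two-block factor. The same holds for $(A_t,\bar B_t)$, with innovations $(A_t^1,\bar B_t^2,\bar B_t^3,\dots)$.

Write $c(A_t)=\sum_i9^{-i}A_t^i$, and define
$$
X_t(u)=c(A_t)+(\tfrac12-u)_+\,c(B_t)+(u-\tfrac12)_+\,c(\bar B_t).
$$
Each $X(u)$ is a two-block factor, and $|X_t(u)-X_t(v)|\le|u-v|$.

To define the array, let $s=\lfloor n/2\rfloor$. For $t>s$, put $X_{t,n}=X_t(t/n)$. For $t\le s$, use the same formula after replacing $(A_j)_{j>s}$ with an independent copy. The two halves are independent and each is 1-dependent. The replacement affects $B_t^i$ only when $i>s-t$, so
$$
|X_{t,n}-X_t(t/n)|\le\frac{s-t+1}{n}\,9^{-(s-t)}\le\frac1n,\qquad t\le s.
$$
Thus (2) holds.

Suppose that $G$ is a causal filter that is continuous in probability at $1/2$. Put $u_j^\pm=1/2\pm3^{-(2j-1)}$ for $j\ge1$. At these points and at $1/2$, $G_t(u)$ lies in the Cantor set of numbers with ternary digits in $\{0,1\}$. Each digit is a continuous function on this set.

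The even digits define bits $A_t^i(u)$, and $A_t^i(u_j^\pm)\to A_t^i(1/2)$ in probability. At $u_j^-$, the odd digits of $G_0$ reveal the first sum in (6) for $t=0$, computed from $A(u_j^-)$. At $u_j^+$, they reveal the second sum, computed from $A(u_j^+)$. These sums are therefore $\mathcal F_0$-measurable, up to null sets, and so are their limits as $j\to\infty$.

Adding the two limits shows that $A_i^1(1/2)$ is $\mathcal F_0$-measurable for every $i\ge1$. By stationarity, $A_0^1(1/2)$ is $\mathcal F_{-i}$-measurable for every $i$. Since it is a fair bit, this contradicts Kolmogorov's zero-one law. ∎

### 5.4 Proof of Theorem 4

Put $\alpha=a^{1/p}$. If nonnegative numbers satisfy $d_t\le a\max_{1\le j\le p}d_{t-j}+w_t$ for $t\ge1$, then by induction
$$
d_t\le\alpha^t\max_{0\le j<p}d_{-j}+\sum_{s=1}^t\alpha^{t-s}w_s. \tag{7}
$$

Define a number $\kappa$ and a density $f_0$ by $\kappa f_0=fe^{-\psi}/2$. Then $\kappa f_0\le h/2$. We generate each $Y_t$ by first tossing an independent coin. On *heads*, which has probability $\kappa$, we use the density $f_0$. On *tails*, we use $(h-\kappa f_0)/(1-\kappa)$. Both densities satisfy Assumption 2 after $\psi$ is multiplied by a constant.

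Fix a length $\ell$, the coins, an initial vector $Z_0=x$, and rescaled times $u_1,\dots,u_\ell$. Let $P$ be the law on $\mathbb R^\ell$ of the resulting chain
$$
X_t=m_t(Z_{t-1})+\sigma_tY_t,\qquad Y_t\sim h_t(\cdot\mid Z_{t-1}).
$$
By (7), for every $r\ge1$,
$$
\|Z_t\|_r\le C_r(1+\alpha^t|x|). \tag{8}
$$
Here and in the next two lemmas, the constants do not depend on $\ell$, $x$, the coins or the $u_t$. The first lemma is the key estimate: a change of density can be realized by a velocity field whose coordinates are bounded independently of the length.

**Lemma 2.** *For every centered $S\in L_{2q}(P)$ there is a vector field $v$ on $\mathbb R^\ell$ such that*
$$
\int S\varphi\,dP=\int v\cdot\nabla\varphi\,dP\quad\text{for all }\varphi\in C_c^1(\mathbb R^\ell),\qquad\max_s\|v_s\|_{L_q(P)}\le C\|S\|_{L_{2q}(P)}.
$$

*Proof.* Let $X,X'$ be independent with law $P$, and let $(\mathcal G_s)$ be their joint filtration. Then
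$$
\int S\varphi\,dP=\mathrm E\,S(X)\{\varphi(X)-\varphi(X')\}. \tag{9}
$$
We join $X$ to $X'$ by a continuous path whose intermediate laws are comparable to $P$.

*The path.* Let $Q$ be the increasing map that sends the standard Gaussian law to $f$. Log-concavity gives $f\ge c\min(F,1-F)$, where $F$ is the distribution function of $f$. Hence $Q'(y)\le C(1+|y|)$. Write $Y_t=Q(N_t)$ and $Y_t'=Q(N'_t)$, and put $\chi(w)=\max(-1,\min(1,w))$.

For $1\le t\le\ell$ and $\theta\in[0,\pi/2]$, define $H=H^{t,\theta}$, with lag vectors $Z^H_s$, as follows. For $s<t$, put $H_s=X_s'$. For $s\ge t$, put $H_s=m_s(Z^H_{s-1})+\sigma_sY^H_s$, where
$$
c_s=\sigma_s^{-1}\chi\{m_s(Z_{s-1})-m_s(Z_{s-1}^H)\},
$$
$$
Y_t^H=Q(N_t\cos\theta+N'_t\sin\theta)+c_t\cos\theta,\qquad Y_s^H=Y_s+c_s\quad(s>t).
$$
Then $H^{1,0}=X$, $H^{t,\pi/2}=H^{t+1,0}$, and $H^{\ell,\pi/2}=X'$.

For $s>t$ we have $H_s-X_s=w-\chi(w)$, where $w=m_s(Z^H_{s-1})-m_s(Z_{s-1})$. The map $w\mapsto w-\chi(w)$ is 1-Lipschitz, so (7) gives
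$$
|\partial_\theta H_s|\le C\alpha^{s-t}(1+|N_t|+|N_t'|)^2,\qquad s\ge t. \tag{10}
$$
The same map vanishes on $[-1,1]$. Therefore $Z^H_{s-1}=Z_{s-1}$ for all $s>t+M$, where
$$
M=\lceil C\log(2+|Z_t^H-Z_t|)\rceil
$$
is $\mathcal G_t$-measurable. Applying (7) to $|X_s-X'_s|$ shows that all moments of $|Z_t^H-Z_t|$ are uniformly bounded. So $\mathrm EK^M$ is uniformly bounded for every fixed $K\ge1$.

*The intermediate laws.* Put $D=\prod_{s=t}^\ell D_s$, where
$$
D_t=\frac{f(Y_t)f(Y_t')}{h_t(Y_t\mid Z_{t-1})\,h_t(Y'_t\mid Z'_{t-1})}\cdot\frac{h_t(Y_t^H\mid Z'_{t-1})}{f(Y_t^H-c_t\cos\theta)},
$$
$$
D_s=\frac{h_s(Y_s^H\mid Z^H_{s-1})}{h_s(Y_s\mid Z_{s-1})}\qquad(s>t).
$$
The first factor of $D_t$ makes $(N_t,N'_t)$ standard Gaussian, a law that is invariant under rotations. Each $c_s$ is $\mathcal G_{s-1}$-measurable. Hence, for bounded measurable $g$ and $s\ge t$,
$$
\mathrm E[D_s\,g(Y_s^H)\mid\mathcal G_{s-1}]=\int g(y)\,h_s(y\mid Z^H_{s-1})\,dy.
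$$
Thus $D$ is a probability density, and under the reweighted measure $H$ has law $P$. Write $\tilde{\mathrm E}$ for expectation under that measure.

The shifts $c_s$ are bounded. So Assumption 2 gives $D_s^{-1}\le Ce^{C\psi(Y_s)}$ for $s>t$. It bounds $D_t^{-1}$ by a product of three such factors, evaluated at $Y_t$, $Y'_t$ and $Y_t^H-c_t\cos\theta$. With Hölder's inequality, this yields $\mathrm E[D_s^{-r}\mid\mathcal G_{s-1}]\le C_r$ for all $s\ge t$ and $r\ge1$. Since $D_s=1$ for $s>t+M$,
$$
\mathrm ED^{-r}\le\mathrm E[D_t^{-r}C_r^M]\le C_r'. \tag{11}
$$

*The velocity.* Differentiating $\varphi$ along the path in (9) gives the required identity, with
$$
v_s(w)=-\sum_{t\le s}\int_0^{\pi/2}\tilde{\mathrm E}\big[S(X)D^{-1}\partial_\theta H^{t,\theta}_s\,\big|\,H^{t,\theta}=w\big]\,d\theta.
$$
By Jensen's inequality, the integrand has $L_q(P)$ norm at most
$$
\big\{\mathrm E\,|S(X)\,\partial_\theta H_s|^qD^{1-q}\big\}^{1/q}\le C\alpha^{s-t}\|S\|_{L_{2q}(P)},
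$$
where we used Hölder's inequality, (10) and (11). Summing over $t\le s$ finishes the proof. ∎

We shall also split off a part of $P$ that does not depend on $x$. Suppose that $\ell\ge p$ and that the first $p$ coins are heads. Given $R$, choose $\kappa'>0$ such that the density of $(X_1,\dots,X_p)$ is at least $2\kappa'$ on $[0,1]^p$, whenever $|x|\le R$. Let $P^*$ be the law obtained by drawing these $p$ values uniformly on $[0,1]^p$ and then continuing the chain. For $|x|\le R$,
$$
P=\kappa'P^*+(1-\kappa')P^\circ,\qquad \tfrac12\le dP^\circ/dP\le2. \tag{12}
$$

**Lemma 3.** *Let $x,u_1,\dots,u_\ell$ be absolutely continuous functions of $\lambda\in[0,1]$, with associated laws $P_\lambda$. Suppose that the first $p$ coins are heads, or that $x$ is constant. Then there is an absolutely continuous random curve $W$ with $W(\lambda)\sim P_\lambda$ for every $\lambda$, and, for almost every $\lambda$,*
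$$
\max_t\|\dot W_t(\lambda)\|_q\le C\Big\{|\dot x|+(1+|x|)\sum_s|\dot u_s|\Big\}. \tag{13}
$$
*If the first $p$ coins are heads and $\sup_\lambda|x|\le R$, the same holds for $P^\circ_\lambda$, with $C$ independent of $R$ and $\kappa'$.*

*Proof.* The initial vector enters only the first $p$ transition densities. On heads, it enters them only through the Lipschitz function $m$. So, at each point of $\mathbb R^\ell$, the log-density of $P_\lambda$ is absolutely continuous in $\lambda$. Its derivative $S_\lambda$ satisfies
$$
|S_\lambda|\le C\sum_t e^{C\psi(Y_t)}\big\{(1+|Z_{t-1}|+|Y_t|)\,|\dot u_t|+I(t\le p)\,|\dot x|\big\}.
$$
By (8), its $L_{2q}(P_\lambda)$ norm is bounded by the right side of (13). By Fubini's theorem, $\frac d{d\lambda}\int\varphi\,dP_\lambda=\int S_\lambda\varphi\,dP_\lambda$ for bounded $\varphi$, and $S_\lambda$ is centered. Lemma 2 thus gives a field $v_\lambda$, jointly measurable by its construction, such that
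$$
\partial_\lambda P_\lambda+\operatorname{div}(v_\lambda P_\lambda)=0.
$$

We now use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). It states that if a weakly continuous curve of probability measures solves this equation, and $\iint|v_\lambda|^q\,dP_\lambda\,d\lambda<\infty$ for some $q>1$, then there is an absolutely continuous random curve with $W(\lambda)\sim P_\lambda$ and $\dot W=v_\lambda(W)$ almost everywhere. The integrability condition holds when the parameter curve is Lipschitz, and the general case follows by reparametrization by arc length. This proves (13).

For $P^\circ_\lambda$, the derivative of the density equals the density of $P_\lambda$ multiplied by
$$
\frac{S_\lambda-\kappa'\,(dP^*_\lambda/dP_\lambda)\,S_\lambda^*}{1-\kappa'},
$$
where $S^*_\lambda$ is the score of $P_\lambda^*$. This function is centered. It obeys the same pointwise bound as $S_\lambda$, because $\kappa'\,dP^*/dP\le1/2$. Apply Lemma 2 to it, divide the resulting field by $dP_\lambda^\circ/dP_\lambda$, and use (12). ∎

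The requirements on the law of $W$ define a Borel relation with the parameter curve. By the Jankov–von Neumann selection theorem, this law can be chosen measurably. We may therefore apply Lemma 3 conditionally on random initial curves. The proof of Theorem 4 now takes four steps.

**1st step: a process of random curves.** Fix an integer $J\ge p$, to be chosen below. Let the first $p$ coins be heads and the later coins be i.i.d. Put $\tau_0=0$. Let $\tau_{k+1}$ be the first $t\ge\tau_k+p+J$ such that the coins at times $t-J+1,\dots,t+p$ are all heads.

Block $k$ is the interval $(\tau_k,\tau_{k+1}]$. It starts with $p$ heads and ends with $J$ heads. The block lengths $\ell_k$ are i.i.d. with an exponential tail. They take each of the values $p+J$ and $p+J+1$ with positive probability.

Given the coins, we build curves $u\mapsto X_t(u)$ block by block. Write $x_k(u)=Z_{\tau_k}(u)$, and put
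$$
V(x)=\int_0^1\big(|\dot x(u)|+K|x(u)|\big)\,du,
$$
where $K\ge1$ is chosen below. Note that $\sup_u|x(u)|\le V(x)$.

On the first $\ell_k-J$ times of block $k$, we apply Lemma 3 with $u_s=\lambda=u$, as follows.

- If $V(x_k)>R$, use the laws $P$ with initial curve $x_k$.
- If $V(x_k)\le R$, then with probability $1-\kappa'$ use the laws $P^\circ$.
- In the remaining case, *regenerate*. Draw the first $p$ values uniformly on $[0,1]$, the same for all $u$, and apply Lemma 3 from this constant initial vector.

Block 0 starts with a regeneration, and we set $x_0=0$. On the last $J$ times of each block, put $X_t(u)=m(u,Z_{t-1}(u))+\sigma(u)Y_t$, with one $Y_t\sim f_0$ for all $u$. By (12), for each fixed $u$, the process after time $p$ is the frozen chain.

Condition on the coins and on the preceding blocks. By (7), (8) and (13), for $t$ in block $k$ and almost every $u$,
$$
\begin{aligned}
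\|\dot X_t(u)\|_q&\le C|\dot x_k(u)|+C\ell_k(1+|x_k(u)|),\\
\|\dot x_{k+1}(u)\|_q&\le C\alpha^J|\dot x_k(u)|+C\ell_k(1+|x_k(u)|),\\
\|x_{k+1}(u)\|_q&\le C\alpha^J|x_k(u)|+C.
\end{aligned} \tag{14}
$$
The second line uses that, on the last $J$ times,
$$|\dot X_t|\le a|\dot Z_{t-1}|+C(1+|Z_{t-1}|+|Y_t|).$$
The constant $C$ does not depend on $J$, $K$ or $R$. We choose $J$ so that $C\alpha^J\le1/4$.

Put $\Lambda_k=\sum_{i\le k}2^{i-k}\ell_i$. Iterating (14) gives, conditionally on the coins only,
$$
\|\dot X_t(u)\|_q\le C\Lambda_k\qquad\text{for }t\text{ in block }k. \tag{15}
$$
Let $k(t)$ be the index of the block containing $t$, and set $\ell_k=0$ for $k<0$. Summing over the possible starting times of block $k(t)-i$ gives
$$
\mathrm E\,\ell_{k(t)-i}^{\,r}\le\mathrm E\big[\ell_0^r(\ell_0+\dots+\ell_i)\big]\le C_r(i+1). \tag{16}
$$
So all moments of $\Lambda_{k(t)}$ are bounded uniformly in $t$. Consequently,
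$$
\sup_t\|X_t(u)-X_t(v)\|_q\le C|u-v|. \tag{17}
$$

**2nd step: regeneration.** The length $\ell_k$ is independent of $x_k$. For $K$ large enough, (14) therefore gives
$$
\mathrm E[V(x_{k+1})\mid\text{preceding blocks}]\le\tfrac12V(x_k)+C_1,
$$
where $C_1$ does not depend on $R$. Take $R>2C_1$, and put
$$
U_k=\{V(x_k)+2C_1/\kappa'\}\;I(\text{no regeneration in blocks }1,\dots,k-1).
$$
Treating the cases $V(x_k)>R$ and $V(x_k)\le R$ separately gives $\mathrm EU_{k+1}\le\rho_1\mathrm EU_k$, for some $\rho_1<1$. So the number of blocks between regenerations has an exponential tail. The same is true of the time $T$ between regenerations, because the $\ell_k$ are i.i.d. with an exponential tail.

The law of block 0 does not depend on $R$. After enlarging $R$, we may therefore assume that $T$ takes both values $p+J$ and $p+J+1$ with positive probability. The process of curves is thus a concatenation of i.i.d. cycles, whose lengths are aperiodic and have an exponential tail.

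**3rd step: the filter.** Let the $\varepsilon_s$, $s\in\mathbb Z$, be independent copies of a whole cycle, and let $T_s$ be the length of $\varepsilon_s$. Starting from time $s$, lay down the cycle $\varepsilon_s$, then the cycle $\varepsilon_{s+T_s}$, and so on. This gives a copy $X^{(s)}$ of the process of the 1st step, started at time $s$. The curve $X_t^{(s)}(\cdot)$ is a function of $\varepsilon_s,\dots,\varepsilon_{t-1}$.

The cycle boundaries of $X^{(s)}$ and $X^{(s-1)}$ evolve as independent renewal sequences until they meet. After that, the two processes coincide. For independent renewal sequences whose common increment law is aperiodic and has an exponential tail, the meeting time has an exponential tail (Lindvall, 1992, Chapter II). Hence $X_t^{(s)}(\cdot)$ is almost surely eventually constant as $s\to-\infty$. Its limit $G_t(\cdot)$ is causal, commutes with the shift, and satisfies
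$$
\mathrm P\{G_0(\cdot)\ne X_0^{(-j)}(\cdot)\}\le C\rho_2^{\,j},\qquad j\ge1, \tag{18}
$$
for some $\rho_2<1$.

For each $u$, the limit is a stationary version of the frozen chain. The stationary law is unique, because the $p$-step transition density is everywhere positive. So $G$ is a filter for $(\mu_u)$.

Part (i) follows from (17) and Fatou's lemma. For $j\ge2$, replacing $\varepsilon_{-j}$ does not affect $X_0^{(-j+1)}$. By (18), $G_0$ and $G_0^{*j}$ differ with probability at most $C\rho_2^{\,j}$. Also, $\sup_u\|G_0(u)\|_{2q}<\infty$ by (8). Hölder's inequality gives (ii).

**4th step: the array.** Start the process of the 1st step at time $-N$, and put $u_t=\min(1,\max(0,t/n))$. With the same coins and the same first $p$ values, we build a chain $\tilde X$ that uses the parameter $u_t$ at time $t$. Let $\tilde x_k$ be its lag vector at time $\tau_k$, and put $s_k=u_{\tau_k}$.

Consider the first $\ell_k-J$ times of block $k$. Given the coins and the past, $X(s_k)$ has the law $P$ with initial vector $x_k(s_k)$ and constant parameter $s_k$. The chain $\tilde X$ must have the law $P$ with initial vector $\tilde x_k$ and parameters $u_t$. Apply Lemma 3 to the segment between these two sets of parameters. It yields a coupling whose coordinates differ in $L_q$ by at most
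$$
C|\tilde x_k-x_k(s_k)|+C\{1+|\tilde x_k|+|x_k(s_k)|\}\,\ell_k^2/n.
$$
Draw $\tilde X$ from its conditional law given $X(s_k)$ under this coupling. In block 0, apply the lemma from the common first $p$ values. On the last $J$ times of each block, use the same $Y_t$ for both processes.

Let $e_k=\|\tilde x_k-x_k(s_k)\|_q$, computed given the coins, with $e_0=0$. The last $J$ times contract the discrepancy as in (14). By (15), passing from $s_k$ to $s_{k+1}$ costs at most $C\Lambda_k\ell_k/n$. Therefore
$$
e_{k+1}\le\tfrac14e_k+C\Lambda_k^2/n.
$$
For $t$ in block $k$, still given the coins, it follows that
$$
\|\tilde X_t-X_t(u_t)\|_q\le\frac Cn\sum_{i\le k}2^{i-k}\Lambda_i^2.
$$
By (16), the unconditional norm is at most $C/n$, uniformly in $t$ and $N$.

Let $N\to\infty$. By the 3rd step, the law of the lag vector of $\tilde X$ at time 0 converges in total variation to its law under $\mu_0$. So $(\tilde X_t)_{1\le t\le n}$ converges in law to the $n$th row of (4). Also, $(X_t(t/n))_{1\le t\le n}$ converges in law to $(G_t(t/n))_{1\le t\le n}$. Any limit point of the joint laws couples these two vectors and retains the bound $C/n$. Drawing the row conditionally on $(G_t(t/n))_{1\le t\le n}$ under this coupling proves (iii). Together, (i) and (iii) give (2). ∎
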